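\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Sa}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D\left(#1\|#2\right)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Safe Aggregation of Datasets: Gibbs Algorithms, Supermartingale Test Errors and their Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning algorithm is called safe if, whatever dataset it has already been trained on, aggregating new data from any source cannot increase its expected test error on that source. Equivalently, its test error is a supermartingale under every data distribution. In binary classification, no algorithm that pools its data, and thus no Gibbs algorithm (GA), is safe unless its predictions ignore the data. Nonetheless, for every bounded loss, the GA or any other algorithm can be turned into a safe one. After $n$ data points, the added error is at most of order $\sqrt{(D+\log\log n)/n}$, where $D$ is the relative entropy with respect to the prior. Any $m$ earlier data points from other sources add $\log m$ to $D$. All three terms are shown to be necessary. For a class of VC dimension $d$, the optimal rate of safe algorithms is $\sqrt{(d+\log\log n)/n}$. The iterated logarithm is paid only when the best error in the class is close to one half. Otherwise, safe algorithms attain the optimal rates of unrestricted ones, including $d/n$ in the realizable case.
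\end{abstract}

\section{Introduction}

The Gibbs algorithm (GA) draws a model from a prior that has been exponentially tilted by the empirical risk. Perlaza, Esnaola, Bisson and Poor \cite{perlaza} consider a GA that has been trained on one dataset when a second dataset, from a possibly different source, becomes available. They ask whether the two should be aggregated, and they express the relevant differences of empirical risks in terms of relative entropies. Their identities hold for the actual datasets, but they do not ensure that aggregation helps on unseen data.

When all data come from one source, the question is that of the monotonicity of learning curves \cite[Problem~6.16]{dgl}, \cite{viering}. Empirical risk minimization is not monotone \cite{loog}. Pestov \cite{pestov} constructed a consistent monotone binary classifier. Bousquet \emph{et al.} \cite{bousquet} made every classification algorithm monotone at an additive cost of order $\sqrt{(\log n)/n}$, and left the optimal rate open. For bounded losses, Mhammedi \cite{mhammedi} obtained monotonicity with high probability, and in expectation up to an additive term.

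These guarantees treat the existing dataset as a random sample from the source of the new one. They are silent about a particular dataset, which might be atypical, corrupted, or acquired elsewhere. This work therefore studies a stronger property, called \emph{safety}: for \emph{every} existing dataset and \emph{every} source, new data from that source do not increase the expected test error on it. For finitely many actions under bandit feedback, the one-step form of this property is known as absolute expediency \cite{lt,bms}. Three questions arise. Can a GA be tuned to be safe? Can it be replaced by a safe algorithm of similar accuracy? What is the smallest loss of accuracy that safety entails?

This paper answers the three questions, the last one up to universal constants. Theorem~\ref{ThStructure} describes all safe binary classifiers and shows that those that learn must depend on the order of their data, which rules out the GA. Theorem~\ref{ThMain}, the main result, is a black-box construction of safe algorithms for every bounded loss. Applied to the GA with prior $Q$, it gives a safe algorithm with the following property. After $m$ arbitrary data points and a new dataset of size $n$, its expected test error exceeds that of any probability measure $P$ by at most a constant times
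\begin{equation}\label{EqRate}
\sqrt{\frac{\KL{P}{Q}+\log(1+m)+\log\log n}{n}}.
\end{equation}
Theorem~\ref{ThLower} shows that none of the three terms can be removed. The iterated logarithm separates safety from monotonicity, since the majority vote between two constant classifiers is monotone \cite{pestov} and has rate $n^{-1/2}$. Theorem~\ref{ThMain} also shows that the iterated logarithm disappears once the given algorithm is noticeably better than the prior. This yields the optimal rates of safe algorithms for classes of finite VC dimension.

Three devices are borrowed from \cite{bousquet}: geometrically growing epochs, the pairing of a classifier with its negation, and a vanishing amount of noise retained to pay for later errors. The main new device is a sequence of tests, called a ladder, by which a model of very small mass replaces the current one without a logarithmic penalty and with every single update being safe.

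\section{Problem Formulation}

Consider measurable spaces $\mathcal{M}$, $\mathcal{X}$ and $\mathcal{Y}$ of models, patterns and labels. The model $\theta$ assigns the label $f(\theta,x)$ to the pattern $x$, and errors are measured by a loss $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,1]$. A dataset is an ordered tuple $\z=((x_1,y_1),\ldots,(x_n,y_n))$. The aggregation $(\z_1,\z_2)$ of two datasets is their concatenation, and $\emptyset$ is the empty dataset. A \emph{source} is a probability measure $\mu$ on $\mathcal{X}\times\mathcal{Y}$. The \emph{expected empirical risk} and the \emph{test error} of a probability measure $P$ on $\mathcal{M}$ are, respectively,
\begin{equation}
\R_{\z}(P)=\frac1n\sum_{i=1}^n\int\ell(f(\theta,x_i),y_i)\,\mathrm{d}P(\theta),
\qquad
\R_\mu(P)=\int \R_{(x,y)}(P)\,\mathrm{d}\mu(x,y).
\end{equation}
An \emph{algorithm} $\A$ maps every dataset $\z$ to a probability measure $\A(\z)$ on $\mathcal{M}$, from which the model is drawn. The GA with prior probability measure $Q$ and regularization factor $\lambda>0$ returns the minimizer of $\R_{\z}(P)+\lambda\KL{P}{Q}$, where $D$ is the relative entropy \cite{perlaza}. Its density with respect to $Q$ is proportional to $\exp(-\R_{\z}(\theta)/\lambda)$, where a model is identified with its point mass.

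\subsection{Notation}

All maps are assumed to be measurable, and $\mathcal{M}$ is a standard Borel space whenever densities are used. The dataset $\Z^n$ consists of $n$ independent draws from the source under discussion. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences and are not optimized. For $h\geq0$, $\Lambda\geq0$ and $N>0$, let
\begin{equation}
\Phi_N(h,\Lambda)=h\sqrt{\Lambda/N}+\Lambda/N.
\end{equation}
This function is increasing and concave in $\Lambda$. Upper bounds of the forms $h^2+C\Phi_N(h,\Lambda)$ and $(h+C\sqrt{\Lambda/N})^2$ are equivalent up to the value of $C$.

Two standard inequalities are used. The first is the change of measure inequality \cite{catoni},
\begin{equation}\label{EqDV}
\int F\,\mathrm{d}P\leq\KL{P}{Q}+\log\int e^F\,\mathrm{d}Q.
\end{equation}
The second states that, for every fixed $P$ and all $t>0$,
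\begin{equation}\label{EqConc}
\Pr\Big[\big|\sqrt{\R_{\Z^N}(P)}-\sqrt{\R_\mu(P)}\big|\geq t/\sqrt N\Big]\leq2e^{-t^2}.
\end{equation}
It follows from \cite[Theorem~1]{hoeffding}, because the relative entropy between Bernoulli measures with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$.

\subsection{Safe Algorithms}

\begin{definition}[Safety]
An algorithm $\A$ is safe if, for all datasets $\z$, all sources $\mu$ and all $n\geq1$,
\begin{equation}\label{EqSafe}
\E\,\R_\mu\big(\A(\z,\Z^n)\big)\leq\R_\mu\big(\A(\z)\big).
\end{equation}
\end{definition}

The expectation in \eqref{EqSafe} is over the new data only, and nothing is assumed about $\z$. The next lemma gives an equivalent form, which shows in particular that safe algorithms are monotone.

\begin{lemma}
An algorithm $\A$ is safe if and only if $(\R_\mu(\A(\Z^n)))_{n\geq0}$ is a supermartingale for every source $\mu$.
\end{lemma}
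\begin{IEEEproof}
By iteration, \eqref{EqSafe} is equivalent to its case $n=1$, which implies the supermartingale property. For the converse, fix $\z$ and replace $\mu$ by $(1-t)\mu+t\nu$, where $\nu$ gives positive mass to each point of $\z$. Under this source $\z$ has positive probability, so \eqref{EqSafe} holds with $n=1$. Both sides are polynomials in $t$, and letting $t\to0$ gives the claim.
\end{IEEEproof}

\section{Limits of Safe Algorithms}

In this section, $\mathcal{Y}=\{-1,1\}$ and $\ell$ is the zero-one loss. Given an algorithm $\A$, let $\bar f_{\z}(x)$ be the mean of $f(\theta,x)$ under $\A(\z)$. Then $\R_\mu(\A(\z))=\frac12-\frac12\E[Y\bar f_{\z}(X)]$, with $(X,Y)\sim\mu$. A function $\kappa$ on $\mathcal{X}^2$, not necessarily symmetric, is called positive semidefinite if $\sum_{i,j}a_ia_j\kappa(x_i,x_j)\geq0$ for all finite families of reals $a_i$ and patterns $x_i$.

The first part of the following theorem is a counterpart of the affine structure of absolutely expedient rules found in \cite{bms}.

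\begin{theorem}\label{ThStructure}
An algorithm is safe if and only if, for every $\z$, there is a positive semidefinite function $\kappa_{\z}$ such that
\begin{equation}\label{EqKernel}
\bar f_{(\z,(x,y))}(x')=\bar f_{\z}(x')+y\,\kappa_{\z}(x,x')\quad\text{for all }x,x',y.
\end{equation}
If a safe algorithm is invariant under permutations of its dataset, then $\bar f_{\z}=\bar f_{\emptyset}$ for all $\z$.
\end{theorem}
\begin{IEEEproof}
Fix $\z$. The increment of $\bar f$ can always be written as $\beta(x,x')+y\kappa(x,x')$, with $\beta$ and $\kappa$ bounded. Consider a source whose patterns have a finitely supported law $\pi$ and whose labels have conditional mean $t\eta(x)$, with $|t|\leq1$ and $|\eta|\leq1$. Twice the expected decrease of the test error after one data point is
\begin{equation*}
t\sum_{x,x'}\pi(x)\pi(x')\beta(x,x')\eta(x')+t^2\sum_{x,x'}\pi(x)\pi(x')\eta(x)\kappa(x,x')\eta(x').
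\end{equation*}
Safety forces the first sum to vanish and the second to be nonnegative, for all $\pi$ and $\eta$. Hence $\kappa$ is positive semidefinite, and $\sum_x\pi(x)\beta(x,x')=0$ whenever $\pi(x')>0$. Letting $\pi$ concentrate on $x$ gives $\beta(x,x')=0$.

Conversely, under \eqref{EqKernel} the expected decrease is $\frac12\E[Y_1Y_2\kappa_{\z}(X_1,X_2)]$, for two independent data points. This is nonnegative, being half the limit of $n^{-2}\E\sum_{i,j\leq n}Y_iY_j\kappa_{\z}(X_i,X_j)$.

Finally, fix $\z\neq\emptyset$ and $x'$. Let the source draw a uniform pattern among those of $\z$ and an independent uniform label. By \eqref{EqKernel}, $\bar f_{\Z^n}(x')$ is a bounded martingale. For a permutation-invariant algorithm, its limit is invariant under finite permutations of the data, and is thus almost surely constant by the Hewitt--Savage zero-one law \cite{hs}. The martingale is then almost surely constant. The claim follows because $\z$ has positive probability.
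\end{IEEEproof}

A GA is permutation invariant, even if its regularization factor is an arbitrary symmetric function of the data. Its predictions depend on the data as soon as $Q$ gives positive probability to both labels at some pattern. Therefore, no such GA is safe.

The following theorem bounds the accuracy of all safe algorithms. Fix a pattern $x$. For $\delta\in[-1,1]$, let $\mu_\delta$ be the source that always produces $x$, with a label of mean $\delta$. Let $v(\z)$ be the probability under $\A(\z)$ that $f(\theta,x)=1$, and let
\begin{equation*}
e(\z,n)=\sup_{|\delta|\leq1}\Big(\E_\delta\,\R_{\mu_\delta}(\A(\z,\Z^n))-\frac{1-|\delta|}{2}\Big)
\end{equation*}
be the largest excess error over these sources. The first bound is in the spirit of Farrell's bound for sequential tests \cite{farrell}.

\begin{theorem}\label{ThLower}
For every safe algorithm and every dataset $\z$,
\begin{equation}\label{EqLIL}
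\limsup_{n\to\infty}\;e(\z,n)\sqrt{\frac{n}{\log\log n}}\geq\frac12.
\end{equation}
Moreover, if $v(\z)\leq1/4$, then for all $n\geq1$,
\begin{equation}\label{EqMass}
e(\z,n)\geq\frac12\min\bigg\{1,\sqrt{\frac1n\log\frac1{4v(\z)}}\bigg\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $V_n=v(\z,\Z^n)$. For $\delta>0$, the excess error is $\delta(1-V_n)$ under $\mu_\delta$ and $\delta V_n$ under $\mu_{-\delta}$. By \eqref{EqKernel}, $V_n$ is a martingale under $\mu_0$. The likelihood ratio of $\mu_\delta^n$ with respect to $\mu_0^n$ has second moment $(1+\delta^2)^n\leq e^{n\delta^2}$. Thus, by the Cauchy--Schwarz inequality, every function $F$ of $\Z^n$ satisfies
\begin{equation}\label{EqCS}
(\E_\delta F)^2\leq e^{n\delta^2}\E_0F^2,\qquad(\E_\delta F-\E_0F)^2\leq(e^{n\delta^2}-1)\,\E_0F^2.
\end{equation}
Let $\delta$ be the minimum in \eqref{EqMass}. Since $\E_0V_n^2\leq v(\z)$, the first inequality gives $\E_\delta V_n\leq1/2$, which proves \eqref{EqMass}.

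Next, let $n_k=k!$ and $\delta_k=\sqrt{(\log k)/n_k}$, and note that $\log\log n_k\sim\log k$. If \eqref{EqLIL} fails, there is $a>0$ such that $e(\z,n_k)\leq(\frac12-a)\delta_k$ for all large $k$. Hence $\E_{\delta_k}V_{n_k}-\E_{-\delta_k}V_{n_k}\geq2a$. As $n_{k-1}\delta_k^2\to0$, the second inequality in \eqref{EqCS} gives $\E_{\delta_k}V_{n_{k-1}}-\E_{-\delta_k}V_{n_{k-1}}\to0$. For large $k$, the increment $F_k=V_{n_k}-V_{n_{k-1}}$ therefore satisfies $|\E_\delta F_k|\geq a/2$ for some $\delta\in\{\delta_k,-\delta_k\}$. The first inequality in \eqref{EqCS} yields $\E_0F_k^2\geq a^2/(4k)$. This contradicts the bound $\sum_k\E_0F_k^2\leq1$ for the increments of a martingale in $[0,1]$.
\end{IEEEproof}

\section{Construction of Safe Algorithms}

From now on, the label set and the loss $\ell\in[0,1]$ are arbitrary, and $Q$ is a fixed probability measure on $\mathcal{M}$. New models are introduced by rewriting $Q$ in a way that changes no risk.

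\begin{definition}[Proposal]
A proposal is a triple $(H,H',\alpha)$ of two probability measures on $\mathcal{M}$ and a real $\alpha\in(0,1/2]$ such that, for all $(x,y)$,
\begin{equation}\label{EqProposal}
\alpha\R_{(x,y)}(H)+(1-\alpha)\R_{(x,y)}(H')=\R_{(x,y)}(Q).
\end{equation}
A proposal rule is a possibly randomized map from datasets to proposals.
\end{definition}

The goal is a safe algorithm that performs almost as well as the proposed measure $H$. Section~\ref{SecApp} shows how ordinary algorithms give rise to proposal rules.

\subsection{Duels}

A \emph{duel} transfers mass between two probability measures. It follows the conditional rejection probability of a fixed-sample test, a device known from adaptive trials \cite{ms}.

\begin{lemma}\label{LemDuel}
Let $W$ and $V$ be probability measures on $\mathcal{M}$, let $s\in(0,1)$ and let $N>0$. There is a randomized procedure, called a duel of length $N$, that reads $3\lceil N\rceil$ data points and maintains a share $s_t\in[0,1]$, with $s_0=s$, such that the following hold.
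\begin{enumerate}
\item[(a)] Whatever the past, if the next data point is drawn from a source $\mu$, then $\R_\mu(s_tW+(1-s_t)V)$ does not increase in conditional expectation.
\item[(b)] Suppose that all points are drawn independently from $\mu$, with $\R_\mu(W)=h^2$, $\R_\mu(V)=h^2+d$ and $d>0$. Let $\chi=Nd^2/(h^2+d)$, and say that $W$ \emph{wins} if the final share is one. The probability $p$ that $W$ does not win satisfies
\begin{equation}\label{EqDuel}
p\leq\frac2se^{-\chi/24}\qquad\text{and}\qquad d\,p\leq C\Phi_N\Big(h,1+\log\frac1s\Big).
\end{equation}
If $\chi\geq48\log(2/s)$, then $d\,p\leq C\Phi_N(h,1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Each data point $(x,y)$ is turned into a random vote $B_t$, equal to $1$ with probability $\R_{(x,y)}(V)/2$, to $-1$ with probability $\R_{(x,y)}(W)/2$, and to $0$ otherwise. During the first $\lceil N\rceil$ points, the share is left unchanged and the number $K$ of nonzero votes is recorded. Let $\varphi:\{-1,1\}^K\to[0,1]$ be equal to one if the sum of its arguments exceeds a threshold $\tau$, to zero if the sum is below $\tau$, and to a positive constant if the sum is $\tau$. The threshold and the constant are chosen so that $\varphi$ has mean $s$ under uniform signs. During the other $2\lceil N\rceil$ points, the nonzero votes are substituted one by one for the arguments of $\varphi$ until none is left. The share $s_t$ is the uniform average of $\varphi$ over the arguments that are still free.

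Since $\varphi$ is nondecreasing, $s_t-s_{t-1}=\eta_tB_t$, where $\eta_t\geq0$ is determined by the past. The expected change of the test error is thus $-\eta_t(\R_\mu(V)-\R_\mu(W))^2/2$, which proves (a).

For (b), a vote is nonzero with probability $\pi=h^2+d/2$. The nonzero votes are independent signs of mean $\nu=d/(2\pi)\leq1$, independent of their positions. Note that $N\pi\geq N\pi\nu^2\geq\chi/4$. The measure $W$ wins unless the number $K'$ of nonzero votes in the second part is below $K$, or the first $K$ of them have sum at most $\tau$. The first event has probability at most
\begin{equation*}
\E\,2^{(K-K')/2}\leq\exp\big(-(3-2\sqrt2)N\pi\big)\leq e^{-\chi/24}.
\end{equation*}
Hoeffding's inequality gives $\tau\leq\sqrt{2K\log(1/s)}$. Using it again, together with $(a-b)_+^2\geq a^2/2-b^2$ for $a,b\geq0$, shows that the second event has probability at most $e^{-K\nu^2/4}/s$ given $K$. Averaging over the binomial variable $K$ gives at most $e^{-N\pi\nu^2/5}/s\leq e^{-\chi/20}/s$. This proves the bound on $p$.

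The definition of $\chi$ implies $d\leq\Phi_N(h,\chi)$. If $\chi<48\log(2/s)$, this already gives the second bound in \eqref{EqDuel}. Otherwise $p\leq e^{-\chi/48}$, and $\Phi_N(h,\chi)e^{-\chi/48}\leq C\Phi_N(h,1)$.
\end{IEEEproof}

In the following, a duel of a mass $a$ of $W$ against a mass $b$ of $V$ replaces $aW+bV$ by $(a+b)(s_tW+(1-s_t)V)$, with $s=a/(a+b)$. All other mass is left untouched.

\subsection{The Reserve}

Some mass has to be kept on $Q$ in order to admit future proposals. Its size is governed by the following function, in which $h$ and $q$ stand for the square roots of the test errors of a candidate and of $Q$. For $\eps\in(0,1]$ and $h,q\in[0,1]$, let $r=(q-h)_+$ and
\begin{equation}
\omega_\eps(h,q)=\frac{\eps}{r+\eps}\cdot\frac{h+\eps}{h+r+\eps}.
\end{equation}

\begin{lemma}\label{LemOmega}
Let $\sigma=\eps(h+\eps)$. Then:
\begin{enumerate}
\item[(a)] $\eps^2/4\leq\omega_\eps(h,q)\leq1$, and $\omega_\eps$ is nondecreasing in $h$.
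\item[(b)] The product $(q^2-h^2)\,\omega_\eps(h,q)$ is at most $2\sigma$. It is at least $\sigma/4$ if $r\geq\eps$.
\item[(c)] Moving each of $h$ and $q$ by at most $t\eps$ changes $\omega_\eps$ by a factor of at most $(1+2t)^3$.
\item[(d)] If $\eps\leq\eps'$, then $\omega_\eps(h,q)/\omega_{\eps'}(h,q)\leq\eps/\eps'+\eps/(r+\eps)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from $h+r=\max\{h,q\}$. For $q\geq h$, the product in (b) equals $\sigma\cdot\frac r{r+\eps}\cdot\frac{2h+r}{h+r+\eps}$, and otherwise it is negative. For (c), each of $r+\eps$, $h+\eps$ and $h+r+\eps$ is at least $\eps$ and moves by at most $2t\eps$. For (d), the second factor of $\omega_\eps$ is nondecreasing in $\eps$, and the ratio of the first factors is $\eps(r+\eps')/(\eps'(r+\eps))$.
\end{IEEEproof}

For $\eps=N^{-1/2}$, to \emph{calibrate} a probability measure $P$ means to read a new dataset $\z$ of size $N$ and to compute $\hat\omega=\omega_\eps(\sqrt{\R_{\z}(P)},\sqrt{\R_{\z}(Q)})$. Let $\omega$ be the same quantity with $\R_\mu$ in place of $\R_{\z}$. By \eqref{EqConc} and Lemma~\ref{LemOmega}(c), the \emph{distortion} $\zeta=\max\{\hat\omega/\omega,\omega/\hat\omega\}$ satisfies
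\begin{equation}\label{EqZeta}
\E\,\zeta^2\leq C.
\end{equation}

\subsection{The Algorithm}

When $Q$ is poor, the reserve must be polynomially small in $n$. A proposal then enters with a polynomially small share, for which \eqref{EqDuel} only gives a cost of order $\sqrt{(\log n)/n}$. The remedy is to cut the current measure into lots of geometrically increasing size, and to dilute each lot with a little of $Q$. The small lots are the most diluted, so they are defeated quickly. Each victory provides the stake for the next duel.

Fix a proposal rule. Between epochs, the algorithm holds a measure $(1-\gamma)P+\gamma Q$, where $P$ is the \emph{working measure} and $\gamma\leq1/2$ is the \emph{reserve}. Initially, $P=Q$ and $\gamma=\rho_0=1/2$. Epoch $k\geq1$ has the parameters $N=4^k$ and $\eps=\eps_k=2^{-k}$, and the budget
\begin{equation}\label{EqBudget}
b_k=\min_{0\leq j<k}\frac{\rho_j}{4(k-j)^2},
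\end{equation}
where $\rho_j$ is set in Step~4 of epoch $j$. Let $m=1-\gamma\geq1/2$ be the mass of $P$ at the start of the epoch.

\emph{Step 1 (Proposal).} Apply the proposal rule to the next $N$ data points, obtaining $(H,H',\alpha)$.

\emph{Step 2 (Admission).} Withdraw a mass $b_k/2$ from the reserve and rewrite it as $\alpha H+(1-\alpha)H'$. Run a duel of length $N$ of the first part against the second. Let $G$ be the probability measure that results, which is now held with mass $b_k/2$.

\emph{Step 3 (Ladder).} Calibrate $G$, obtaining $\hat\omega$. Let $u=\min\{1,b_k/\hat\omega\}$, and withdraw a mass $w=u\hat\omega/2\leq b_k/2$ from the reserve. Let $J\geq1$ be the least integer with $4^{-J}\leq\hat\omega/2$. For $1\leq i\leq J$, lot $i$ consists of
\begin{equation*}
\text{a mass }m_i=mu4^{-i}\text{ of }P\qquad\text{and}\qquad\text{a mass }w_i=w2^{-i}\text{ of }Q.
\end{equation*}
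Lot $0$ consists of the remaining masses $m_0=m-\sum_{i\geq1}m_i$ of $P$ and $w_0=w-\sum_{i\geq1}w_i$ of $Q$. For $i=J,J-1,\ldots,1$, run a duel of length $N2^{-i/4}$ of a mass $(m_i+w_i)/4$ of $G$ against lot $i$. Then run a duel of length $N$ of a mass $u(m_0+w_0)/4$ of $G$ against lot $0$. The ladder is \emph{aborted} at the first duel that $G$ does not win. In either case, all mass outside the reserve is then merged into a new working measure $P'$.

\emph{Step 4 (Release).} Calibrate $P'$, obtaining $\hat\omega'$. If the current reserve $\gamma$ exceeds $\hat\omega'$, run a duel of length $N$ of the whole mass of $P'$ against a mass $\gamma-\hat\omega'$ of $Q$. The measure held is now of the form $(1-\gamma')P'+\gamma'Q$. If $\gamma'<\gamma$, the reserve is lowered to $\gamma'$ and $\rho_k=\gamma'$. Otherwise, the reserve stays at $\gamma$, any surplus of $Q$ is merged into the working measure, and $\rho_k=1/2$.

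Let $S_k$ be the measure held at the end of epoch $k$, with $S_0=Q$. By Step~4,
\begin{equation}\label{EqRelease}
\rho_k<\tfrac12\quad\Longrightarrow\quad S_k=(1-\rho_k)P'+\rho_kQ\ \text{ and }\ \rho_k\geq\hat\omega'.
\end{equation}
Finally, let $\Sa(\z)$ be the measure held after reading $\z$, averaged over the internal randomness.

\begin{lemma}\label{LemFeasible}
The algorithm $\Sa$ is well defined and safe, and epoch $k$ reads at most $32\cdot4^k$ data points.
\end{lemma}
\begin{IEEEproof}
Let $j$ be the last epoch whose Step~4 lowered the reserve, with $j=0$ if there is none. The reserve was then $\rho_j$. By \eqref{EqBudget}, the later withdrawals add up to at most $\sum_{i\geq1}\rho_j/(4i^2)<\rho_j/2$, so the reserve is never exhausted.

In the ladder, $G$ starts with a mass of at least $w$ and acquires every lot that it defeats. The stake against lot $J$ is at most $w$, because $m_J\leq w$. The stake against lot $i$, with $0\leq i<J$, is at most $m_{i+1}+w$. Hence all stakes are available.

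The epoch reads at most $12N+3\sum_{i=1}^J\lceil N2^{-i/4}\rceil\leq28N+3J$ points. Since $4^J<8/\hat\omega\leq32N$, it holds that $J\leq k+2\leq N$.

By \eqref{EqProposal}, the test error on any source changes only inside duels. Lemma~\ref{LemDuel}(a) thus gives \eqref{EqSafe} with $n=1$ conditionally on the internal randomness used on $\z$. Averaging over that randomness shows that $\Sa$ is safe.
\end{IEEEproof}

Data points are skipped as needed, so that epoch $k$ reads exactly $32\cdot4^k$ of them.

\subsection{The Test Error}

In this subsection, the data are drawn independently from a source $\mu$, and $q=\sqrt{\R_\mu(Q)}$. The outcome of a duel depends on the initial share and not on the total mass. Therefore, the measure $G$ of epoch $k$ is a function of the data and randomness of Steps~1 and~2 of that epoch, and is independent of the earlier epochs. The following lemma compares $S_k$ with $G$.

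\begin{lemma}\label{LemMain}
Condition on the data and randomness of Steps~1 and~2 of epoch $k$. Let $h=\sqrt{\R_\mu(G)}$, $r=(q-h)_+$ and $\Lambda=1+\log(1+k^3\eps/(r+\eps))$. Then,
\begin{equation}\label{EqTwo}
\E\,\R_\mu(S_k)\leq\max\{h^2,q^2\}\qquad\text{and}\qquad\E\,\R_\mu(S_k)\leq h^2+C\Phi_N(h,\Lambda).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $g=q^2-h^2$, $\sigma=\eps(h+\eps)=\Phi_N(h,1)$ and $\omega=\omega_\eps(h,q)$. Under the conditioning, the test error of the measure held is a supermartingale up to the end of epoch $k-1$. It changes by $-b_kg/2$ in Step~2, and it is a supermartingale afterwards. Since it starts at $q^2$, the first bound in \eqref{EqTwo} follows. This bound implies the second one if $r<\eps$, so assume that $r\geq\eps$.

Let $\mathcal{E}$ be the event that $\R_\mu(S_j)>h^2$ for all $j<k$. As $g>0$, optional stopping at the first $j$ with $\R_\mu(S_j)\leq h^2$ gives
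\begin{equation}\label{EqStop}
\E\big[(\R_\mu(S_k)-h^2)1_{\mathcal{E}^c}\big]\leq\E\big[(\R_\mu(S_{k-1})-h^2)1_{\mathcal{E}^c}\big]\leq0.
\end{equation}
The event $\mathcal{E}$ is handled in three parts.

\emph{The budget.} Let $\zeta_j$ be the distortion in Step~4 of epoch $j$, and let $\zeta_0=\eps_0=1$. On $\mathcal{E}$,
\begin{equation}\label{EqRho}
\rho_j\geq c\,\omega_{\eps_j}(h,q)/\zeta_j\quad\text{for all }j<k.
\end{equation}
This is clear if $\rho_j=1/2$. Otherwise, apply \eqref{EqRelease} to epoch $j$, and let $a^2$ be the test error of its measure $P'$. If $a\geq h-\eps_j$, then \eqref{EqRho} follows from $\rho_j\geq\omega_{\eps_j}(a,q)/\zeta_j$ and parts (a) and (c) of Lemma~\ref{LemOmega}. If $a<h-\eps_j$, then $h>\eps_j$, and the inequality $\R_\mu(S_j)>h^2$ gives
\begin{equation*}
\rho_j>\frac{h^2-a^2}{q^2-a^2}\geq\frac{h^2-(h-\eps_j)^2}{q^2-(h-\eps_j)^2}\geq\frac{\eps_jh}{2q(r+\eps_j)}\geq\frac{\omega_{\eps_j}(h,q)}4.
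\end{equation*}
This proves \eqref{EqRho}. Together with \eqref{EqZeta}, \eqref{EqBudget} and Lemma~\ref{LemOmega}(d), it yields
\begin{equation*}
\E\Big[\frac{\omega}{b_k}1_{\mathcal{E}}\Big]\leq C\sum_{j<k}(k-j)^2\Big(2^{-(k-j)}+\frac\eps{r+\eps}\Big)\leq C\Big(1+\frac{k^3\eps}{r+\eps}\Big).
\end{equation*}
By Jensen's inequality, the variable $\Lambda_0=1+\log(1+1_{\mathcal{E}}\,\omega/b_k)$ satisfies
\begin{equation}\label{EqLambda}
\E\,\Lambda_0\leq C\Lambda.
\end{equation}

\emph{The ladder.} Condition also on an outcome of the earlier epochs in $\mathcal{E}$, and on the calibration of Step~3, whose distortion is denoted by $\zeta$. Let $\Delta=\R_\mu(P)-h^2$. If the ladder is not aborted, then $P'=G$. A duel enlarges a lot by a factor of at most $5/4$. Hence, in all cases, the mass merged into $P'$ is at least $1/2$, and consists of $G$, $P$, and a mass of at most $5w/4$ of $Q$. Lemma~\ref{LemOmega}(b) gives $wg\leq\hat\omega g/2\leq\zeta\sigma$, and therefore
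\begin{equation}\label{EqAbort}
\R_\mu(P')\leq h^2+3\zeta\sigma+\Delta_+1_{\{\text{abort}\}}.
\end{equation}
Suppose that $\Delta>0$. After normalization, lot $i$ has test error $h^2+d_i$, where $d_i=(m_i\Delta+w_ig)/(m_i+w_i)$. For $1\leq i\leq J$, the bounds $1/2\leq m\leq1$ and $4^J<8/\hat\omega$ give $2^{i-1}\hat\omega\leq w_i/m_i\leq\sqrt{8\hat\omega}\leq3$. Moreover, $\hat\omega g\geq\sigma/(4\zeta)$ by Lemma~\ref{LemOmega}(b). Thus,
\begin{equation*}
d_i\geq\frac{\Delta+2^{i-1}\hat\omega g}4\geq\frac{\Delta+2^i\sigma}{32\zeta}\geq\frac{2^{i/2}\sqrt{\Delta\sigma}}{16\zeta}.
\end{equation*}
For $d=t\sigma$, it holds that $Nd^2/(h^2+d)\geq t^2/(1+t)\geq t-1$. The duel against lot $i$ has initial share $1/5$ and length $N2^{-i/4}$. By \eqref{EqDuel} and $e^{-t}\leq t^{-2}$, the probability that $G$ does not win it is at most
\begin{equation*}
C\exp\Big(-c\,2^{i/4}\sqrt{\Delta/\sigma}\,/\zeta\Big)\leq C\zeta^2\,2^{-i/2}\sigma/\Delta.
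\end{equation*}
Summing over $i\geq1$, these duels contribute at most $C\zeta^2\sigma$ to the expectation of \eqref{EqAbort}.

For lot $0$, the bounds $m_0\geq1/3\geq w_0$ give $d_0\geq\Delta/2$. The initial share is at least $u/5$. Since $1/u\leq\zeta(1+\omega/b_k)$, it holds that $1+\log(5/u)\leq3\zeta\Lambda_0$. By \eqref{EqDuel}, this duel contributes at most $C\zeta\Phi_N(h,\Lambda_0)$. Averaging over the calibration with \eqref{EqZeta} shows that, on $\mathcal{E}$,
\begin{equation}\label{EqLadder}
\E\big[\R_\mu(P')\mid\text{earlier epochs}\big]\leq h^2+C\Phi_N(h,\Lambda_0).
\end{equation}

\emph{The release.} Condition on everything before Step~4, and let $a=\sqrt{\R_\mu(P')}$. The measure $S_k$ is a mixture of $P'$ and $Q$, so $\R_\mu(S_k)\leq a^2$ if $a\geq q$. If $a<q$, then
\begin{equation*}
\R_\mu(S_k)\leq a^2+(q^2-a^2)\big(\hat\omega'+1_{\{\text{the duel is run and not won by }P'\}}\big).
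\end{equation*}
The initial share in that duel is at least $1/2$. By Lemma~\ref{LemOmega}(b), \eqref{EqZeta} and \eqref{EqDuel}, the conditional expectation of $\R_\mu(S_k)$ is at most $(a+C\eps)^2$ in both cases.

Combining this with \eqref{EqLadder} by Minkowski's inequality shows that, on $\mathcal{E}$, the expectation of $\R_\mu(S_k)$ given the earlier epochs is at most $h^2+C\Phi_N(h,\Lambda_0)$. The second bound in \eqref{EqTwo} now follows from \eqref{EqStop}, \eqref{EqLambda} and the concavity of $\Phi_N(h,\cdot)$.
\end{IEEEproof}

The main result is the following.

\begin{theorem}\label{ThMain}
There is a universal constant $C$ such that the following holds. For every loss in $[0,1]$, every probability measure $Q$ and every proposal rule, the algorithm $\Sa$ is safe and $\Sa(\emptyset)=Q$. For every $n\geq128$, there is an integer $N\in[n/171,n]$, depending only on $n$, such that for all sources $\mu$,
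\begin{equation}\label{EqMain}
\E\,\R_\mu(\Sa(\Z^n))\leq\E\bigg[\Big(\sqrt{\R_\mu(H)}+C\sqrt{\Gamma/n}\Big)^2\bigg].
\end{equation}
Here $(H,H',\alpha)$ is the proposal made on $\Z^N$, and
\begin{equation}\label{EqGamma}
\Gamma=\begin{cases}
1&\text{if }\ \sqrt{\R_\mu(Q)}-\sqrt{\R_\mu(H)}\geq C\,\dfrac{\sqrt{\log(1/\alpha)}+\log^3n}{\sqrt n},\\[2mm]
\log(1/\alpha)+\log\log n&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $k$ be the last epoch completed within $n$ data points, and let $N=4^k$. Then $N\leq n<32\cdot4^{k+2}/3\leq171N$ and $k\leq\log n$. By Lemma~\ref{LemFeasible}, $\Sa$ is safe, so it suffices to bound $\E\,\R_\mu(S_k)$. Condition on Step~1 of epoch $k$, and let $h=\sqrt{\R_\mu(H)}$. By \eqref{EqProposal}, $\R_\mu(H')=h^2+d$, with $d=(q^2-h^2)/(1-\alpha)$.

If $d\leq0$, then both $q^2$ and $\R_\mu(G)$ are at most $h^2$, and the first bound in \eqref{EqTwo} gives $\E\,\R_\mu(S_k)\leq h^2$.

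Suppose that $d>0$, and let $r=q-h$. If $H$ wins in Step~2, then $G=H$ and the second bound in \eqref{EqTwo} applies. Otherwise, which happens with some probability $p$, the first bound gives at most $h^2+d$. Hence,
\begin{equation*}
\E\,\R_\mu(S_k)\leq h^2+C\Phi_N(h,\Lambda)+d\,p.
\end{equation*}
It always holds that $\Lambda\leq1+\log(1+k^3)\leq C\log\log n$ and, by \eqref{EqDuel}, that $d\,p\leq C\Phi_N(h,1+\log(1/\alpha))$. This settles the second case of \eqref{EqGamma}. In the first case, with $C$ large enough, $r\geq k^3\eps$ and $Nr^2\geq48\log(2/\alpha)$. The former inequality gives $\Lambda\leq2$. Since $d^2/(h^2+d)\geq(q^2-h^2)^2/q^2\geq r^2$, the latter gives $d\,p\leq C\Phi_N(h,1)$ by Lemma~\ref{LemDuel}(b). Averaging over Step~1 yields \eqref{EqMain}.
\end{IEEEproof}

\section{Safe Versions of Gibbs Algorithms}\label{SecApp}

\subsection{Gibbs Algorithms Trained on a Single Dataset}

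The following corollary applies to any algorithm, and in particular to any GA.

\begin{corollary}\label{CorKL}
For every algorithm $\A$ and every probability measure $Q$, there is a safe algorithm $\Sa$ with $\Sa(\emptyset)=Q$ such that, for all $\mu$ and $n\geq128$, and with $N$ as in Theorem~\ref{ThMain},
\begin{equation}\label{EqCorKL}
\E\,\R_\mu(\Sa(\Z^n))\leq\E\Bigg[\bigg(\sqrt{\R_\mu(\A(\Z^N))}+C\sqrt{\frac{\KL{\A(\Z^N)}{Q}+\log\log n}n}\bigg)^2\Bigg].
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $P=\A(\z)$. If $\KL PQ=\infty$, propose $(Q,Q,1/2)$. Otherwise, let $p=\mathrm{d}P/\mathrm{d}Q$. As in slice sampling \cite{neal}, draw $\theta$ from $P$ and then $t$ uniformly from $(0,p(\theta))$. Propose
\begin{equation*}
H=Q(\,\cdot\mid p>t),\qquad\alpha=\tfrac12Q(p>t),\qquad H'=(Q-\alpha H)/(1-\alpha).
\end{equation*}
The variable $t$ has density $Q(p>t)$, so the average of $H$ is $P$. Moreover, $2\alpha\geq F(\theta)$, where $F(\theta)=Q(p\geq p(\theta))$. Since $Q(F\leq a)\leq a$ for all $a\geq0$, it holds that $\int F^{-1/2}\mathrm{d}Q\leq2$. Applying \eqref{EqDV} to $\frac12\log(1/F)$ gives $\E\log(1/\alpha)\leq2\KL PQ+3\log2$. The claim follows from Theorem~\ref{ThMain} and Minkowski's inequality, applied conditionally on $\Z^N$.
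\end{IEEEproof}

For a suitably tuned GA, this bound becomes an oracle inequality, by a standard PAC-Bayesian argument \cite{catoni}.

\begin{corollary}\label{CorOracle}
For every probability measure $Q$, there is a safe algorithm $\Sa_Q$ with $\Sa_Q(\emptyset)=Q$ such that, for all $\mu$ and $n\geq128$,
\begin{equation}\label{EqOracle}
\E\,\R_\mu(\Sa_Q(\Z^n))\leq\inf_P\bigg(\sqrt{\R_\mu(P)}+C\sqrt{\frac{\KL PQ+\log\log n}n}\bigg)^2.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $\xi(\theta)=|\sqrt{\R_{\Z^N}(\theta)}-\sqrt{\R_\mu(\theta)}|$ and $\Xi=\log\int e^{N\xi^2/2}\mathrm{d}Q\geq0$. By \eqref{EqConc} and Jensen's inequality, $\E\,\Xi\leq\log3$. The triangle inequality in $L^2(P)$ and \eqref{EqDV} give, simultaneously for all $P$,
\begin{equation}\label{EqPB}
\big|\sqrt{\R_{\Z^N}(P)}-\sqrt{\R_\mu(P)}\big|\leq\sqrt{2(\KL PQ+\Xi)/N}.
\end{equation}
Let $C_0$ be the constant in \eqref{EqCorKL}, let $C_1=C_0+\sqrt2$, and let $\Psi(P)=\sqrt{\R_{\Z^N}(P)}+C_1\sqrt{\KL PQ/N}$. Then,
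\begin{equation*}
\Psi(P)^2=\inf_{t\in\mathbb{Q},\,t>0}\Big(1+\frac1t\Big)\Big(\R_{\Z^N}(P)+\frac{tC_1^2}N\KL PQ\Big).
\end{equation*}
For each $t$, the last factor is minimized by a GA. Hence, some data-dependent regularization factor gives a Gibbs measure $\hat P$ with $\Psi(\hat P)\leq\inf_P\Psi(P)+N^{-1/2}$. Using \eqref{EqPB} for $\hat P$ and for any fixed $P$,
\begin{equation*}
\sqrt{\R_\mu(\hat P)}+C_0\sqrt{\frac{D(\hat P\|Q)}n}\leq\Psi(\hat P)+\sqrt{\frac{2\Xi}N}\leq\sqrt{\R_\mu(P)}+C\sqrt{\frac{\KL PQ+\Xi+1}N}.
\end{equation*}
Corollary~\ref{CorKL} with $\A(\Z^N)=\hat P$ and Minkowski's inequality give \eqref{EqOracle}.
\end{IEEEproof}

\subsection{Aggregation of Datasets from Different Sources}

In the setting of \cite{perlaza}, $\mathsf{GA}_1$ has been trained on a given dataset $\z_1$, and $\mathsf{GA}_0$ is trained on the aggregation of $\z_1$ with new data. Apply Corollary~\ref{CorKL} with $\mathsf{GA}_1$ as the measure $Q$ and $\mathsf{GA}_0$ as the algorithm $\A$. The resulting algorithm starts exactly at $\mathsf{GA}_1$, and its expected test error on the new source never increases. It also matches $\mathsf{GA}_0$, trained on $(\z_1,\Z^N)$, up to a term governed by $\KL{\mathsf{GA}_0}{\mathsf{GA}_1}$. No assumption on $\z_1$ is involved.

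The following corollary covers any number of datasets, including misleading ones. Here the algorithm is told where each dataset begins. Safety then means that \eqref{EqSafe} holds whether the new points extend the last dataset or open a new one.

\begin{corollary}\label{CorMany}
For every probability measure $Q$, there is a safe algorithm with the following property. After arbitrary datasets of total size $m\geq0$, followed by a dataset of $n\geq256$ independent draws from any source $\mu$, its expected test error on $\mu$ is at most
\begin{equation}\label{EqMany}
\inf_P\bigg(\sqrt{\R_\mu(P)}+C\sqrt{\frac{\KL PQ+\log(1+m)+\log\log n}n}\bigg)^2.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Split the unit mass into pieces indexed by $t\geq0$, where piece $t$ has mass $1/((t+1)(t+2))$. Piece $t$ stays at $Q$ until $t$ data points have been read, and then runs its own copy of $\Sa_Q$ on the subsequent points. Whenever a dataset begins after $m$ points, the pieces $0,\ldots,m$ are merged into one probability measure $T$, and their mass runs $\Sa_T$ on that dataset. Merging does not change the measure held, and a mixture of safe algorithms is safe.

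Since $T\geq Q/((m+1)(m+2))$, it holds that $\KL PT\leq\KL PQ+2\log(m+2)$. By \eqref{EqOracle}, the merged mass satisfies \eqref{EqMany}. So do the pieces with $m<t\leq m+n/2$, each of which has read at least $n/2$ points, all from $\mu$. The remaining pieces have total mass at most $2/n$, which is absorbed in $C$.
\end{IEEEproof}

As $\R_\mu\leq1$, \eqref{EqMany} implies the rate \eqref{EqRate}. Theorem~\ref{ThLower} shows that each term of that rate is needed, even with only the two constant classifiers. The term $\log\log n$ is needed for infinitely many $n$, by \eqref{EqLIL}. For the relative entropy, let $Q$ give mass $v\leq1/4$ to the classifier $+1$, whose point mass $P$ has $\KL PQ=\log(1/v)$. Then \eqref{EqMass} applies to every safe algorithm that starts at $Q$. For the term $\log m$, let $\z$ consist of $m$ copies of $(x,-1)$. An algorithm with test error at most $m^{-c}$ after $m$ points from $\mu_{-1}$ has $v(\z)\leq m^{-c}$. If it is safe, \eqref{EqMass} forces an excess error of order $\min\{1,\sqrt{(\log m)/n}\}$ on the next dataset, for large $m$.

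\subsection{Special Cases}

Consider binary classification with the zero-one loss, and allow the algorithm to output arbitrary classifiers. Let $Q$ be uniform on the two constant classifiers, so that $\R_{(x,y)}(Q)=1/2$. Every classifier, paired with its negation, is then a proposal with $\alpha=1/2$. Hence, Theorem~\ref{ThMain} makes \emph{every} classification algorithm safe at an additive cost of order at most $\sqrt{(\log\log n)/n}$. By comparison, the cost in \cite{bousquet} is $\sqrt{(\log n)/n}$ for monotonicity alone.

Let $\mathcal{H}$ be a class of VC dimension $d\geq1$, and let $L=\inf_{\theta\in\mathcal{H}}\R_\mu(\theta)$. Mathiasen, Qian and Zhivotovskiy \cite[Theorem~1]{mqz} construct an algorithm whose output $H$ on $\Z^N$ satisfies, for every source and every $t\geq1$,
\begin{equation}\label{EqMQZ}
\Pr\Big[\R_\mu(H)\leq L+C\Phi_N(\sqrt L,d+t)\Big]\geq1-e^{-t}.
\end{equation}

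\begin{corollary}\label{CorVC}
For every class of VC dimension $d\geq1$, there is a safe algorithm $\Sa$ such that, for all $\mu$ and $n\geq128$,
\begin{equation}
\E\,\R_\mu(\Sa(\Z^n))\leq L+C\bigg(\sqrt{\frac{L\,d_n}n}+\frac{d_n}n\bigg),
\qquad
d_n=\begin{cases}d&\text{if }L\leq\frac12-C\frac{\log^3n}{\sqrt n},\\ d+\log\log n&\text{otherwise.}\end{cases}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{ThMain} to the algorithm in \eqref{EqMQZ}. Integrating \eqref{EqMQZ} gives $\sqrt{\E\,\R_\mu(H)}\leq\sqrt L+C\sqrt{d/n}$. By Minkowski's inequality, it remains to show that $\E\,\Gamma\leq Cd_n$. Since $\Gamma\leq\log2+\log\log n$, only the case $d_n=d<\log\log n$ requires an argument. There, \eqref{EqMQZ} with $t=\log n$ shows that, with probability at least $1-1/n$,
\begin{equation*}
\sqrt{\R_\mu(Q)}-\sqrt{\R_\mu(H)}\geq\frac{1/2-L}{\sqrt2}-C\sqrt{\frac{\log n}n}.
\end{equation*}
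If the constant in the definition of $d_n$ is large enough, this implies $\Gamma=1$. Hence $\E\,\Gamma\leq2$.
\end{IEEEproof}

For every fixed $L<1/2$, Corollary~\ref{CorVC} matches the order of the lower bounds for unrestricted algorithms \cite[Chapter~14]{dgl}. In particular, it gives the rate $d/n$ for $L=0$. Over all sources, it gives the rate $\sqrt{(d+\log\log n)/n}$. The term $d$ is required by the same lower bounds. The term $\log\log n$ is required by \eqref{EqLIL}, because $\mathcal{H}$ realizes both labels on some pattern. Thus, the price of safety in VC classes is an iterated logarithm, and it is paid only on sources for which no classifier in the class is appreciably better than a fair coin.

\end{document}
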